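\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\gap}{{\sf gap}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\reach}{\rightsquigarrow}

\title{Faster Algorithms and Lower Bounds for\\ Stable Matchings with Minimum Utility Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a two-sided many-to-many market with $n$ agents, strict preferences, and value functions consistent with those preferences. Sheng and Yokoi showed that a stable matching minimizing the difference, or the ratio, between the largest and the smallest utility can be found in $O(n^4+n^2T_v)$ time, where $T_v$ is the cost of one function evaluation. We reduce this to $O(n^2\log n+n^2T_v)$, and to $O(n^2T_v)$ for polynomially bounded integer values. Our algorithm also works in non-bipartite markets, that is, for stable roommates with capacities.

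Both terms of the bound are necessary, already in two-sided one-to-one markets: algebraic computation trees need depth $\Omega(n^2\log n)$, and deterministic algorithms need $\Omega(n^2)$ evaluations. We also remove the consistency assumption. For arbitrary value functions, bipartite market or not, we solve the problem in $O(n^{3.74}+n^2T_v)$ time using fast matrix multiplication.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A matching of agents with preferences is {\em stable} if no two agents would both gain by becoming partners. Gale and Shapley \cite{GS62} proved that every two-sided market has a stable matching. There may be exponentially many \cite{IL86}, and they can treat the agents very differently, so one would like to select a fair one.

The complexity of this selection depends on the meaning of fairness. In the marriage setting, the worst rank of any agent can be minimized in quadratic time \cite{Gus87} and the sum of all ranks in polynomial time \cite{ILG87}, whereas equalizing the rank sums of the two sides is NP-hard \cite{Kato93}. In the non-bipartite {\em roommates} setting, even minimizing the sum of ranks is NP-hard \cite{Feder92}.

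Sheng and Yokoi \cite{SY26} recently proposed a criterion that compares individuals. Each agent $a$ in a given set $A$ has a value function $v_a$ on sets of partners. The {\em Stable Matching Problem with Minimum Utility Gap} is to minimize the difference, or the ratio, between the largest and the smallest of the utilities $v_a(M(a))$ over all stable matchings $M$. Their main theorem \cite[Theorem~17]{SY26} solves both versions in $O(n^4+n^2T_v)$ time, where $n$ is the number of agents and $T_v$ is the time for one evaluation of a value function. It assumes that the market is two-sided and that each $v_a$ is {\em consistent} with the preference of $a$. We know of no faster algorithm.

In this paper, we determine the optimal running time for this problem and show that neither assumption is needed to beat the bound $O(n^4+n^2T_v)$.

\subsection*{Our Contribution}

Throughout, preferences are strict and capacities are arbitrary. The market may be non-bipartite, in which case our algorithms also detect when no stable matching exists. All our algorithms are deterministic.

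Our main result (Theorem~\ref{thm:main}) is that, for consistent value functions, the problem can be solved in time
\[
O\bigl(n^2+n|A|(\log|A|+T_v)\bigr)\subseteq O(n^2\log n+n^2T_v).
\]
With complete preference lists, the input already has size $\Theta(n^2)$. The logarithm comes from a single sorting step and disappears for polynomially bounded integer values. In particular, the gap between the best and the worst rank in a marriage or roommates instance can be minimized in $O(n^2)$ time.

Second, we prove matching lower bounds (Theorem~\ref{thm:lower}). For $|A|$ between a suitable constant and $n/4$, there is a two-sided one-to-one market on which algebraic computation trees need depth $\Omega(n|A|\log|A|)$ and deterministic algorithms need $\Omega(n|A|)$ evaluations.

Third, we allow arbitrary value functions (Theorem~\ref{thm:arbitrary}). This covers, for instance, a laboratory that ranks students by grades but values the diversity of the group it receives. We obtain time $O(n^{5-3/\omega}+n^2T_v)$, where $\omega>2$ is any admissible exponent for matrix multiplication. The first term is $O(n^{3.74})$. We do not claim that this bound is tight.

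\paragraph*{Algorithm Overview.}
The algorithm of \cite{SY26} slides a window over the $O(n^2)$ possible utilities and spends $O(n^2)$ time testing each window. We replace all these tests by two graph searches. We first encode the stable matchings by a 2-CNF formula of size $O(n^2)$. For consistent value functions, a window forces certain literals to be true, and it is feasible unless two complementary literals are forced. The forced set does not change monotonically as the window slides. However, it is the union of two sets, each of which depends monotonically on just one endpoint. Two numbers per literal therefore describe all windows at once, and a prefix maximum yields every minimal feasible window.

For arbitrary value functions, a window imposes clauses with two literals, and this decomposition fails. We then slide the window in batches, and recursively project the formula onto the few variables that each batch touches. The projection at the top level is cheap because these variables lie on $O(n)$ paths of the implication graph.

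\paragraph*{Comparison with Existing Frameworks.}
Minimizing the range of the values used by a solution is {\em balanced optimization} in the sense of Martello et al.\ \cite{MPTW84}, where the sliding window is a standard tool. Cs\'aji and Sun \cite{CS26} minimize the sum or the maximum of arbitrary institutional objectives over many-to-one stable matchings, by reduction to minimum-weight stable matching. Applying their reduction to each window already gives a polynomial algorithm for arbitrary value functions in many-to-one markets. What is new in Theorem~\ref{thm:arbitrary} is the running time and the generality of the market.

Cooper and Manlove \cite{CM20} minimize the sum of the worst ranks of the two sides of a marriage instance. Their bound is $O(n^3)$ in the worst case, and they ask whether it can be improved. Our method gives $O(n^2)$ (Corollary~\ref{cor:regret}).

\subsubsection*{Further Related Work}

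We use the rotation poset of many-to-many markets \cite{BAM07,EMMM12} and the fact, proved for these markets in \cite{SY26}, that the rotations of one agent form a chain. The connection between stable roommates and 2-SAT goes back to Gusfield \cite{Gus88} and Feder \cite{Feder92}. The version with capacities is the stable fixtures problem \cite{IS07}. Viewing its solutions as symmetric solutions of a doubled bipartite market is an idea of Dean and Munshi \cite{DM10}; see also \cite{Kar26}.

Our batching follows the pattern of dynamic reachability with lookahead \cite{SM10}, which Sarnath \cite{Sar04} used to speed up a sequence of 2-SAT tests in clustering. Computing reachability from a path cover is also classical \cite{Jag90}. Our lower bound embeds many copies of the maximum gap problem \cite{LW86} in one market, built in the spirit of the doubling construction of \cite{IL86}.

\section{Problem Setting}
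\label{sec:problem-setting}

A {\em market} $I=(V,E,\{\succ_a\}_{a\in V},\{q_a\}_{a\in V})$ consists of a simple graph $(V,E)$ and, for each {\em agent} $a\in V$, a strict order $\succ_a$ on the neighbors of $a$ and a positive integer capacity $q_a$. We put $n=|V|$. The market is {\em two-sided} if the graph is bipartite, and we then call the two sides students and laboratories. In \cite{SY26}, $n$ denotes the size of the larger side, which differs from ours by a factor of at most two.

For $M\subseteq E$, write $M(a)=\{b\mid ab\in M\}$. We call $M$ a {\em matching} if $|M(a)|\le q_a$ for all $a$. Agent $a$ {\em wants} a neighbor $b\notin M(a)$ if $|M(a)|<q_a$ or $b\succ_a c$ for some $c\in M(a)$. An edge $ab\in E\setminus M$ {\em blocks} $M$ if $a$ and $b$ want each other, and a matching is {\em stable} if no edge blocks it.

We are also given a nonempty set $A\subseteq V$ and, for each $a\in A$, a real-valued function $v_a$ on sets of neighbors of $a$. Following \cite{SY26}, we call $v_a$ {\em consistent} if it satisfies:
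\begin{itemize}
\item[($\star$)] $v_a(X)\ge v_a(Y)$ whenever $|X|=|Y|$ and $a$ prefers each member of $X$ to each member of $Y\setminus X$.
\end{itemize}
The standard examples are the {\em total} and the {\em average} of weights that agree with $\succ_a$.

The task is to report that no stable matching exists, or to find one that minimizes
\[
\Delta(M)\coloneqq\gap\Bigl(\min_{a\in A}v_a(M(a)),\ \max_{a\in A}v_a(M(a))\Bigr).
\]
Here $\gap$ may be any function such that $\gap(x',y')\le\gap(x,y)$ whenever $x\le x'\le y'\le y$ are utilities occurring in stable matchings. The choice $\gap(x,y)=y-x$ gives the difference version $\Delta_{\rm diff}$. If those utilities are positive, $\gap(x,y)=y/x$ gives the ratio version $\Delta_{\rm rat}$.

Comparisons and arithmetic operations on values, and evaluations of $\gap$, take unit time. Evaluating $v_a$ on a set stored as a list takes time $T_v\ge1$.

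\section{Preliminaries}
\label{sec:preliminaries}

We first collect what we need about two-sided markets. A {\em rotation} is specified by a set of edges to delete and a set of edges to add, and {\em eliminating} it means carrying out this exchange. It {\em involves} the endpoints of these edges. A subset $X$ of a poset is {\em closed} if it contains all predecessors of its elements.

\begin{theorem}[Rotation structure \cite{BAM07,EMMM12,SY26}]
\label{thm:rotations}
Every two-sided market with at most $n$ agents on each side has a stable matching $M_0$ and a poset $(\R,\unlhd)$ of rotations with the following properties.
\begin{description}
\item[\normalfont (a)] \cite[Theorem~3]{BAM07} For a closed set $X\subseteq\R$, eliminating its rotations from $M_0$ in any order compatible with $\unlhd$ gives a stable matching $M_X$. The map $X\mapsto M_X$ is a bijection from the closed sets to the stable matchings.
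\item[\normalfont (b)] \cite[Lemma~11]{SY26} In each of these eliminations, every agent involved exchanges exactly one partner. A student receives a laboratory that she ranks below all her previous partners. A laboratory replaces its worst partner by a student whom it prefers to that partner.
\item[\normalfont (c)] \cite[Corollary~14]{SY26} The rotations involving an agent $a$ form a chain $\C(a)$ with at most $n$ elements.
\item[\normalfont (d)] \cite[Lemma~14]{EMMM12} In $O(n^2)$ time one can construct $M_0$, $\R$, and an acyclic digraph on $\R$ with $O(n^2)$ arcs in which $\rho'$ is reachable from $\rho$ exactly when $\rho\unlhd\rho'$.
\end{description}
\end{theorem}

We next recall some facts about 2-CNF formulas. The {\em implication graph} of such a formula has the literals as its vertices, and arcs $\neg\lambda\to\mu$ and $\neg\mu\to\lambda$ for each clause $\lambda\vee\mu$. We write $\lambda\reach\mu$ if it has a path, possibly of length zero, from $\lambda$ to $\mu$. Note that $\lambda\reach\mu$ if and only if $\neg\mu\reach\neg\lambda$. In linear time one can find a satisfying assignment or show that there is none \cite{APT79}. The next two lemmas are standard (cf.\ \cite{EIS76}), and we prove them in Appendix~\ref{app:omitted}.

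\begin{lemma}
\label{lem:unit}
Let $\Psi$ be a satisfiable 2-CNF formula and $D$ a set of literals. Some satisfying assignment makes all of $D$ true if and only if the literals reachable from $D$ include no complementary pair.
\end{lemma}

For a set $U$ of variables of $\Psi$, define the {\em projection} $\Psi|_U$ as follows. If $\Psi$ is unsatisfiable, it is the constant false. Otherwise, it consists of the clauses $\neg\lambda\vee\mu$ for all literals $\lambda,\mu$ over $U$ with $\lambda\reach\mu$.

\begin{lemma}
\label{lem:projection}
An assignment to $U$ satisfies $\Psi|_U$ if and only if it extends to a satisfying assignment of $\Psi$.
\end{lemma}

\section{Proposed Algorithm}
\label{sec:algorithm}

We begin with an encoding of the problem that needs no assumption on the value functions. We then give the algorithm for consistent ones.

\subsection{Structural Observations}

\begin{lemma}
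\label{lem:encoding}
Given any market $I$, one can construct in $O(n^2)$ time a 2-CNF formula $\Phi$ of size $O(n^2)$ and, for each agent $a$, a number $k_a\le n$, distinct sets $Z^a_0,\dots,Z^a_{k_a}$, and literals $z^a_0,\dots,z^a_{k_a+1}$ with the following properties.
\begin{description}
\item[\normalfont (i)] For $r\ge1$, the set $Z^a_r$ arises from $Z^a_{r-1}$ by exchanging one member for an agent whom $a$ ranks below all members of $Z^a_{r-1}$. The sets are stored as $Z^a_0$ and the list of these exchanges.
\item[\normalfont (ii)] $\Phi$ contains the clause $\neg z^a_{r+1}\vee z^a_r$ for $0\le r\le k_a$.
\item[\normalfont (iii)] The satisfying assignments of $\Phi$ correspond bijectively to the stable matchings of $I$. If $\sigma$ corresponds to $M$, then for each agent $a$ there is an $r$ such that $M(a)=Z^a_r$, and $\sigma$ makes $z^a_0,\dots,z^a_r$ true and $z^a_{r+1},\dots,z^a_{k_a+1}$ false.
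\end{description}
\end{lemma}

\begin{proof}
Form a two-sided market $\hat I$ with a student $a'$ and a laboratory $a''$ for each $a\in V$, and with edges $a'b''$ and $b'a''$ for each $ab\in E$. Both copies of $a$ inherit its preference and capacity. When writing partner sets, we identify copies with their originals.

For $M\subseteq E$, let $\hat M=\{a'b'',\,b'a''\mid ab\in M\}$. Then $\hat M(a')=\hat M(a'')=M(a)$ for all $a$. Hence $M$ is a matching if and only if $\hat M$ is, and $ab$ blocks $M$ if and only if $a'b''$ blocks $\hat M$. Moreover, an edge set $H$ of $\hat I$ has the form $\hat M$ exactly when $H(a')=H(a'')$ for all $a$. So the stable matchings of $I$ correspond to the closed sets $X$ of rotations of $\hat I$ such that
\begin{equation}
\label{eq:symmetric}
M_X(a')=M_X(a'')\quad\text{for all }a\in V.
\end{equation}

Fix $a$. Let $\C(a')$ be $\rho_1\lhd\dots\lhd\rho_k$ and let $\C(a'')$ be $\tau_1\lhd\dots\lhd\tau_{k'}$. A closed set $X$ meets $\C(a')$ in a prefix, and the length $r$ of this prefix determines $M_X(a')$; call this set $Z_r$. Every $r\in\{0,\dots,k\}$ occurs: take $X=\emptyset$ or the smallest closed set containing $\rho_r$. Define $Y_0,\dots,Y_{k'}$ in the same way for $a''$. By Theorem~\ref{thm:rotations}(b), the sets $Z_r$ satisfy (i). Also, the sum of the ranks that $a$ gives to the members increases strictly along $Z_0,\dots,Z_k$ and decreases strictly along $Y_0,\dots,Y_{k'}$.

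Exchanging $b'$ with $b''$ for every $b\in V$ preserves stability in $\hat I$. Thus $a'$ and $a''$ have the same family of partner sets in stable matchings, that is, $\{Z_0,\dots,Z_k\}=\{Y_0,\dots,Y_{k'}\}$. By the strict monotonicity of the rank sums, $k'=k$ and $Y_r=Z_{k-r}$. Consequently, \eqref{eq:symmetric} holds for $a$ if and only if $|X\cap\C(a')|+|X\cap\C(a'')|=k$. Since both intersections are prefixes, this is equivalent to
\begin{equation}
\label{eq:dual}
\rho_r\in X\iff\tau_{k+1-r}\notin X\qquad(1\le r\le k).
\end{equation}

The formula $\Phi$ has a variable for each rotation of $\hat I$, expressing its membership in $X$, and one more variable $\theta$. It contains the clause $\theta\vee\theta$, the clause $\neg\rho'\vee\rho$ for each arc $(\rho,\rho')$ of the digraph in Theorem~\ref{thm:rotations}(d), and two clauses for each equivalence \eqref{eq:dual} of each agent. Put $k_a=k$, $Z^a_r=Z_r$, $z^a_0=\theta$, $z^a_r=\rho_r$ for $1\le r\le k$, and $z^a_{k+1}=\neg\theta$. Finally, add the clauses in (ii), which already hold for every closed set when $\theta$ is true. The satisfying assignments are exactly the closed sets with \eqref{eq:symmetric}, which proves (iii).

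By Theorem~\ref{thm:rotations}(c), the chains have total length $O(n^2)$. They are obtained by scanning the rotations in topological order, so the whole construction takes $O(n^2)$ time.
\end{proof}

If $\Phi$ is unsatisfiable, there is no stable matching. We assume from now on that it is satisfiable.

A {\em state} is a pair $(a,r)$ with $a\in A$ and $0\le r\le k_a$. Its {\em value} is $v_a(Z^a_r)$, and a stable matching $M$ {\em uses} it if $M(a)=Z^a_r$. Thus $M$ uses exactly one state of each agent in $A$. There are $N\le(n+1)|A|$ states. Number them $1,\dots,N$ so that their values satisfy $b_1\le\dots\le b_N$, and identify each state with its number. For a state $h=(a,r)$, the clause
\[
c_h\coloneqq\neg z^a_r\vee z^a_{r+1}
\]
holds exactly when $h$ is not used, by Lemma~\ref{lem:encoding}(iii).

A {\em window} $[i,j]$ is {\em feasible} if some stable matching uses only states $h$ with $i\le h\le j$. Equivalently,
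\[
\Phi[i,j]\coloneqq\Phi\wedge\bigwedge_{h<i\text{ or }h>j}c_h
\]
is satisfiable. A window with $j<i$ is infeasible, since $A\ne\emptyset$. For $1\le i\le N+1$, let $J(i)$ be the least $j\le N$ such that $[i,j]$ is feasible, and let $J(i)=N+1$ if there is none. Enlarging a window preserves feasibility, so $J$ is non-decreasing.

\begin{lemma}
\label{lem:reduction}
Given the numbered states and the function $J$, an optimal stable matching can be found in $O(n^2)$ time.
\end{lemma}

\begin{proof}
The inclusion-wise minimal feasible windows are the windows $[i,J(i)]$ with $J(i)<J(i+1)$. A stable matching that lies within a minimal feasible window $[i,j]$ must use both $i$ and $j$, so its objective value is exactly $\gap(b_i,b_j)$. Now let $M$ be any stable matching, with smallest used state $i$ and largest used state $j$. Then $[i,j]$ contains a minimal feasible window $[i',j']$, and $\gap(b_{i'},b_{j'})\le\gap(b_i,b_j)=\Delta(M)$.

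It therefore suffices to choose a minimal feasible window $[i,j]$ minimizing $\gap(b_i,b_j)$, solve $\Phi[i,j]$, and read off the matching by Lemma~\ref{lem:encoding}. This takes $O(n^2)$ time.
\end{proof}

\subsection{Algorithm Description}
\label{subsec:description}

Suppose now that every $v_a$ is consistent. By ($\star$) and Lemma~\ref{lem:encoding}(i), we have $v_a(Z^a_0)\ge\dots\ge v_a(Z^a_{k_a})$. We may thus break ties in the numbering so that the number of $(a,r)$ decreases as $r$ increases. For a state $h=(a,r)$, define the literals
\[
\alpha_h\coloneqq\neg z^a_r,\qquad\beta_h\coloneqq z^a_{r+1}.
\]
In a satisfying assignment of $\Phi$, the literal $\alpha_h$ is true exactly when the state used by $a$ is greater than $h$, and $\beta_h$ is true exactly when it is smaller than $h$.

We attach two labels to each literal $\lambda$, using reachability in the implication graph of $\Phi$:
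\[
\lo(\lambda)\coloneqq\min\bigl(\{h\mid\alpha_h\reach\lambda\}\cup\{N+1\}\bigr),\qquad
\hi(\lambda)\coloneqq\max\bigl(\{h\mid\beta_h\reach\lambda\}\cup\{0\}\bigr).
\]
With $\lambda$ ranging over all literals, put
\begin{equation}
\label{eq:stars}
i^*\coloneqq\min_\lambda\max\{\lo(\lambda),\lo(\neg\lambda)\},\qquad
j^*\coloneqq\max_\lambda\min\{\hi(\lambda),\hi(\neg\lambda)\}.
\end{equation}
The next lemma shows that these labels decide all windows simultaneously.

\begin{lemma}
\label{lem:formula}
Let $1\le i\le N$. If $i>i^*$, then $J(i)=N+1$. Otherwise,
\[
J(i)=\max\bigl(\{j^*\}\cup\{\hi(\neg\lambda)\mid\lo(\lambda)<i\}\bigr).
\]
\end{lemma}

\begin{proof}
Fix $j$ with $0\le j\le N$, and let $D=\{\alpha_h\mid h<i\}\cup\{\beta_h\mid h>j\}$. If a stable matching uses only states in $[i,j]$, then its assignment makes all of $D$ true. If it uses a state $h<i$ or $h>j$, then $\alpha_h$ or $\beta_h$, respectively, is a false literal in $D$. Hence $[i,j]$ is feasible if and only if some satisfying assignment of $\Phi$ makes all of $D$ true.

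A literal $\lambda$ is reachable from $D$ if and only if $\lo(\lambda)<i$ or $\hi(\lambda)>j$. By Lemma~\ref{lem:unit}, the window is therefore infeasible if and only if some literal $\lambda$ satisfies one of the following:
\begin{itemize}
\item $\lo(\lambda)<i$ and $\lo(\neg\lambda)<i$;
\item $\hi(\lambda)>j$ and $\hi(\neg\lambda)>j$;
\item $\lo(\lambda)<i$ and $\hi(\neg\lambda)>j$.
\end{itemize}
The fourth combination is the third one applied to $\neg\lambda$. The first condition holds for some $\lambda$ exactly when $i>i^*$, and the second exactly when $j<j^*$. The third holds for some $\lambda$ exactly when $j$ is smaller than some $\hi(\neg\lambda)$ with $\lo(\lambda)<i$. The lemma follows.
\end{proof}

\begin{algorithm}[t]
\caption{Minimum Utility Gap for Consistent Value Functions}
\label{alg:main}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{A market $I$, a set $A$, consistent functions $\{v_a\}_{a\in A}$, and the function $\gap$.}
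\Output{A stable matching minimizing $\Delta$, or {\sc None}.}
\BlankLine
Construct $\Phi$ by Lemma~\ref{lem:encoding}, and return {\sc None} if it is unsatisfiable\;
Evaluate the states and number them by merging the $|A|$ sorted lists of values\;\label{line:sort}
\For{$h=1,2,\dots,N$}{
  Set $\lo(\lambda)\gets h$ for each literal $\lambda$ reachable from $\alpha_h$ that has no $\lo$-label yet\;\label{line:lo}
}
\For{$h=N,N-1,\dots,1$}{
  Set $\hi(\lambda)\gets h$ for each literal $\lambda$ reachable from $\beta_h$ that has no $\hi$-label yet\;\label{line:hi}
}
Set the missing $\lo$-labels to $N+1$ and the missing $\hi$-labels to $0$\;
Compute $i^*$ and $j^*$ by \eqref{eq:stars}, set $j\gets j^*$, and set $J(i)\gets N+1$ for all $i$\;
\For{$i=1,2,\dots,\min\{i^*,N\}$}{\label{line:sweep}
  $J(i)\gets j$\;
  \lForEach{literal $\lambda$ with $\lo(\lambda)=i$}{$j\gets\max\{j,\hi(\neg\lambda)\}$}
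}
\Return the matching obtained from $J$ by Lemma~\ref{lem:reduction}\;
\end{algorithm}

\begin{theorem}
\label{thm:main}
For any market, bipartite or not, and consistent value functions, the Stable Matching Problem with Minimum Utility Gap can be solved with $O(n|A|)$ evaluations in time
\[
O\bigl(n^2+n|A|(\log|A|+T_v)\bigr)\subseteq O(n^2\log n+n^2T_v).
\]
If the values are integers of absolute value $n^{O(1)}$, the time is $O(n^2+n|A|T_v)$.
\end{theorem}

\begin{proof}
We use Algorithm~\ref{alg:main}. Its first two loops compute $\lo$ and $\hi$ according to their definitions, and the loop at line~\ref{line:sweep} evaluates the formula in Lemma~\ref{lem:formula}. The output is thus optimal by Lemma~\ref{lem:reduction}.

For each $a\in A$, we keep one list that runs through $Z^a_0,\dots,Z^a_{k_a}$, with constant work per exchange. All values are then obtained in $O(NT_v)$ time. Merging the $|A|$ sorted lists with a heap takes $O(N+N\log|A|)$ time and preserves the order within each list, as our tie-breaking requires. For polynomially bounded integers, a stable radix sort does the same in $O(n^2)$ time.

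After each execution of line~\ref{line:lo}, the set of literals with a $\lo$-label is closed under reachability. A later search can therefore stop at labelled literals without missing anything. Each arc is scanned at most once over the entire loop, which takes $O(n^2)$ time. The same holds for line~\ref{line:hi}. Once the literals are placed in buckets by their $\lo$-labels, the last loop also takes $O(n^2)$ time. The remaining steps take $O(n^2)$ time by Lemmas~\ref{lem:encoding} and~\ref{lem:reduction}.
\end{proof}

A total or an average of weights can be updated in constant time after an exchange. For these value functions, the running time is $O(n^2\log n)$, compared with $O(n^4)$ in \cite{SY26}. For ranks in a marriage or roommates instance, it is $O(n^2)$. The algorithm also applies to the min-regret sum problem of \cite{CM20}.

\begin{corollary}
\label{cor:regret}
In a two-sided one-to-one market with at least one edge, one can find in $O(n^2)$ time a stable matching minimizing the sum of the worst rank of a matched student and the worst rank of a matched laboratory.
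\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} remains true if, for some agents, $-v_a$ is consistent instead of $v_a$. For such an agent, number the states so that they increase with $r$, and interchange the definitions of $\alpha_h$ and $\beta_h$. These literals keep their meaning, which is all that the proof uses.

All stable matchings cover the same agents, by Theorem~\ref{thm:rotations}(a) and~(b). Let $A$ be the set of these agents. Let the value of a student be minus the rank of her partner, and let the value of a laboratory be the rank of its partner. Then $\Delta_{\rm diff}$ is the sum in the statement, and the values are integers of absolute value at most $n$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We show that the two terms $n|A|\log|A|$ and $n|A|T_v$ in Theorem~\ref{thm:main} cannot be improved, even when the market is fixed in advance and has unit capacities.

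For such a market, an {\em algebraic computation tree} takes the values $v_a(\{x\})$ as real inputs. It may use real constants, arithmetic operations, square roots, and sign tests, and each leaf names a matching. Algorithm~\ref{alg:main} yields a tree of depth $O(n|A|\log|A|)$ for $\Delta_{\rm diff}$ and $\Delta_{\rm rat}$ when $|A|\ge2$. We use Ben-Or's theorem \cite{BenOr83}: if a tree of depth $H$ decides membership in a set $W\subseteq\mathbb R^d$, then $W$ has at most $2^H3^{d+H}$ connected components.

Let $m\ge k\ge2$. Our market has students $s_{x,b}$ and laboratories $\ell_{x,b}$ for $x\in\mathbb Z_m$ and $b\in\{0,1\}$. All capacities are one, and all student--laboratory pairs are edges, so every stable matching is perfect. For $0\le t<m$, the edge $s_{x,b}\ell_{x+t,c}$ belongs to {\em block} $t$ and has {\em level} $2t+(b\oplus c)$. Every agent has exactly one edge of each level $0,\dots,2m-1$. Students prefer lower levels, and laboratories prefer higher levels.

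\begin{lemma}
\label{lem:blocks}
For every $0\le t<m$ and $\varepsilon\in\{0,1\}^{\mathbb Z_m}$, the set
$M_{t,\varepsilon}=\{s_{x,b}\,\ell_{x+t,\,b\oplus\varepsilon_x}\mid x\in\mathbb Z_m,\ b\in\{0,1\}\}$ is a stable matching.
\end{lemma}

\begin{proof}
It is a perfect matching whose edges have level $2t$ or $2t+1$. A blocking edge would need level below $2t+1$ to attract its student and level above $2t$ to attract its laboratory.
\end{proof}

Let $A=\{s_{x,0}\mid0\le x<k\}$. The values depend on a vector $\xi\in[0,k)^d$, where $d=m(k-1)$, with coordinates $\xi_{t,x}$ for $0\le t<m$ and $1\le x<k$. We also put $\xi_{t,0}=0$. Student $s_{x,0}$ values her partners of levels $2t$ and $2t+1$ at
\begin{equation}
\label{eq:values}
3k(m-t)+\xi_{t,x}+k\qquad\text{and}\qquad3k(m-t)+\xi_{t,x},
\end{equation}
respectively. All sets that are not singletons have value $1$. The values in block $t$ lie in $[3k(m-t),\,3k(m-t)+2k)$, so values from different blocks differ by more than $k$. In particular, values decrease with the level, and the value functions are consistent.

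\begin{lemma}
\label{lem:uniform}
The minimum of $\Delta_{\rm diff}$ is at most $k-1$. Equality holds if and only if $(\xi_{t,1},\dots,\xi_{t,k-1})$ is a permutation of $(1,\dots,k-1)$ for every $t$.
\end{lemma}

\begin{proof}
For a fixed $t$, sort $\xi_{t,0},\dots,\xi_{t,k-1}$ as $0=y_0\le\dots\le y_{k-1}$, put $y_k=k$, and let $\gamma_t=\max_u(y_{u+1}-y_u)$. The $k$ differences sum to $k$. Hence $\gamma_t\ge1$, with equality exactly when $y_u=u$ for all $u$. It suffices to prove that the minimum equals $k-\max_t\gamma_t$.

Let $\gamma_t=y_{u+1}-y_u$. For $0\le x<k$, put $\varepsilon_x=0$ if $\xi_{t,x}\le y_u$, and $\varepsilon_x=1$ otherwise. Choose the other coordinates of $\varepsilon$ arbitrarily. In the stable matching $M_{t,\varepsilon}$, all utilities lie in $3k(m-t)+[y_{u+1},\,y_u+k]$. Thus $\Delta_{\rm diff}(M_{t,\varepsilon})\le k-\gamma_t$.

Conversely, let $M$ be a stable matching with $\Delta_{\rm diff}(M)<k$. Then the edges of $M$ at the agents of $A$ lie in a single block $t$. Reduce the utilities modulo $k$. By \eqref{eq:values}, we obtain the points $\xi_{t,0},\dots,\xi_{t,k-1}$ on a circle of circumference $k$, and they lie in a closed arc of length $\Delta_{\rm diff}(M)$. The complementary open arc contains none of them, so $\gamma_t\ge k-\Delta_{\rm diff}(M)$.
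\end{proof}

\begin{theorem}
\label{thm:lower}
There is a constant $k_0$ such that, whenever $k_0\le k\le n/4$, some two-sided one-to-one market with $n$ agents and some set $A$ of $k$ students have the following properties, for both $\Delta_{\rm diff}$ and $\Delta_{\rm rat}$.
\begin{description}
\item[\normalfont (i)] Every algebraic computation tree that finds an optimal stable matching for all positive consistent value functions has depth $\Omega(nk\log k)$.
\item[\normalfont (ii)] Every deterministic algorithm that does so makes $\Omega(nk)$ evaluations in the worst case.
\end{description}
For $k=\lfloor n/4\rfloor$, these bounds are $\Omega(n^2\log n)$ and $\Omega(n^2)$.
\end{theorem}

\begin{proof}
Use the market above with $m=\lfloor n/4\rfloor$, together with at most three isolated agents. We first treat $\Delta_{\rm diff}$.

(i) Let $W$ be the set of $\xi\in[0,k)^d$ for which the optimum is $k-1$. By Lemma~\ref{lem:uniform}, it consists of $((k-1)!)^m$ isolated points. A tree of depth $H$ for our problem gives a tree of depth $H+O(d)$ for membership in $W$. The new tree checks that $\xi\in[0,k)^d$, computes the values \eqref{eq:values}, runs the given tree, and compares the objective value of the resulting matching with $k-1$. By Ben-Or's theorem,
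\[
H\ge\frac{m\log((k-1)!)}{\log6}-O(mk),
\]
which is $\Omega(nk\log k)$ once $k$ exceeds a suitable constant.

(ii) Run the algorithm with $\xi_{t,x}=x$ for all $t$ and $x$. It returns a matching $M$ with objective value $k-1$, so the edges of $M$ at $A$ lie in one block $t^*$. Suppose that, for some $t\ne t^*$ and $x\ge1$, it evaluates neither of the two values \eqref{eq:values}. Increase $\xi_{t,x}$ by $1/2$. The algorithm receives the same answers and again returns $M$, whose objective value is still $k-1$. By Lemma~\ref{lem:uniform}, the optimum is now smaller, a contradiction. Hence at least $(m-1)(k-1)$ evaluations are made.

For $\Delta_{\rm rat}$, replace each value $w$ by $2^w$. The new ratio objective is $2$ raised to the old difference objective, so (ii) is unchanged. In (i), take the numbers $2^{\xi_{t,x}}\in[1,2^k)$ as the input coordinates, and compare the objective value with $2^{k-1}$. Each value is a constant or a constant multiple of one coordinate, and the image of $W$ has the same number of isolated points. The same bound follows.
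\end{proof}

Part (i) uses only the values of singletons, so it also holds for totals and averages of real weights.

\section{Arbitrary Value Functions}
\label{sec:arbitrary}

We now drop condition ($\star$). The states are numbered by value, with ties broken arbitrarily. Lemmas~\ref{lem:encoding} and~\ref{lem:reduction} still apply, so it remains to compute $J$.

Consider the following {\em walk}, which is a sliding-window search. It starts at $(i,j)=(1,1)$. In one {\em step}, it tests whether $\Phi[i,j]$ is satisfiable. If so, it records $J(i)=j$ and increases $i$ by one. If not, it increases $j$ by one. It ends when $i$ or $j$ exceeds $N$, and all unrecorded values of $J$ are set to $N+1$. Since $J$ is non-decreasing, the inequality $j\le J(i)$ holds throughout. Hence the walk computes $J$ correctly, in at most $2N$ steps.

Testing each step separately would take $O(n^4)$ time in total. We save time because, although the route of the walk is unknown in advance, only $2t$ known clauses can be switched on or off in its next $t$ steps. For a position $(i,j)$ and an integer $t\ge1$, define the sets of states
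\begin{align*}
F(i,j,t)&=\{h\mid h<i\text{ or }h\ge j+t\},\\
B(i,j,t)&=\{h\mid i\le h<i+t\text{ or }j\le h<j+t\}.
\end{align*}
Let $U(i,j,t)$ be the set of variables in the clauses $c_h$ with $h\in B(i,j,t)$. It has at most $4t$ elements. A {\em summary} for $(i,j,t)$ is a 2-CNF formula over $U(i,j,t)$ with $O(t^2)$ clauses, or the constant false, whose satisfying assignments are exactly the restrictions of those of
\[
\Phi\wedge\bigwedge_{h\in F(i,j,t)}c_h.
\]

\begin{lemma}
\label{lem:summary}
A summary for $(i,j,t)$ can be computed in $O(n^3+t^2)$ time.
\end{lemma}

\begin{proof}
Let $\Psi$ be the displayed formula, which has size $O(n^2)$, and let $U=U(i,j,t)$. By Lemma~\ref{lem:projection}, $\Psi|_U$ is a summary. After testing the satisfiability of $\Psi$, we only need the relation $\reach$ among the literals over $U$.

By Lemma~\ref{lem:encoding}(ii), each of these literals lies on one of the $2|A|$ paths
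\[
z^a_{k_a+1}\to\dots\to z^a_0,\qquad\neg z^a_0\to\dots\to\neg z^a_{k_a+1}\qquad(a\in A)
\]
of the implication graph of $\Psi$. For one such path $\mu_1\to\dots\to\mu_s$, search from $\mu_s,\mu_{s-1},\dots,\mu_1$ in this order, never revisiting a literal. In $O(n^2)$ time, this labels each literal $\nu$ reachable from the path with the largest $u$ such that $\mu_u\reach\nu$. Then $\mu_{u'}\reach\nu$ holds exactly when $\nu$ has a label that is at least $u'$. After $O(n^3)$ time for all paths, each of the $O(t^2)$ pairs of literals is decided in constant time.
\end{proof}

Fix a constant $\omega\in(2,3]$ such that Boolean matrices of order $t$ can be multiplied in $O(t^\omega)$ time. The transitive closure of a digraph with $t$ vertices can then be computed in $O(t^\omega)$ time \cite{FM71}.

\begin{lemma}
\label{lem:batch}
Let $t$ be a power of two, and suppose that the walk is at $(i,j)$. Given a summary for $(i,j,t)$, the next $t$ steps, or all remaining steps if there are fewer, can be performed in $O(t^\omega)$ time.
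\end{lemma}

\begin{proof}
We use recursion on $t$. For $t=1$, we have $F(i,j,1)=\{h\mid h<i\text{ or }h>j\}$. The summary has constant size and is satisfiable if and only if $\Phi[i,j]$ is, which decides the step.

Let $t\ge2$, and let $\Psi$ be the given summary. We show how to derive a summary for $(i',j',t/2)$ whenever $i\le i'\le i+t/2$ and $j\le j'\le j+t/2$. Write $F,B,U$ for the sets belonging to $(i,j,t)$, and $F',B',U'$ for those belonging to $(i',j',t/2)$. Since $i'+t/2\le i+t$ and $j'+t/2\le j+t$, we have $F\subseteq F'$ and $B'\subseteq B$, and hence $U'\subseteq U$. A state $h\in F'\setminus F$ satisfies $i\le h<i'$ or $j'+t/2\le h<j+t$, so $F'\setminus F\subseteq B$.

Thus the clauses $c_h$ with $h\in F'\setminus F$ involve only variables in $U$. It follows that the satisfying assignments of
\[
\Psi'=\Psi\wedge\bigwedge_{h\in F'\setminus F}c_h
\]
are exactly the restrictions to $U$ of those of $\Phi\wedge\bigwedge_{h\in F'}c_h$. By Lemma~\ref{lem:projection}, $\Psi'|_{U'}$ is a summary for $(i',j',t/2)$. It is computed by one satisfiability test and one transitive closure on at most $8t$ literals, in $O(t^\omega)$ time.

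Apply this with $(i',j')=(i,j)$, and perform $t/2$ steps recursively. If the walk has not ended, its new position $(i',j')$ satisfies the inequalities above. Derive a summary for $(i',j',t/2)$ from $\Psi$, and recurse once more. The running time satisfies $T(t)\le2T(t/2)+O(t^\omega)$, so $T(t)=O(t^\omega)$.
\end{proof}

\begin{theorem}
\label{thm:arbitrary}
For any market, bipartite or not, and arbitrary value functions, the Stable Matching Problem with Minimum Utility Gap can be solved in $O(n^{5-3/\omega}+n^2T_v)$ time. In particular, it can be solved in $O(n^{3.74}+n^2T_v)$ time.
\end{theorem}

\begin{proof}
Constructing $\Phi$, and evaluating and sorting the states, takes $O(n^2\log n+n^2T_v)$ time. Let $t$ be the power of two with $n^{3/\omega}\le t<2n^{3/\omega}$, and perform the walk in batches of $t$ steps. For each batch, compute a summary by Lemma~\ref{lem:summary} and then apply Lemma~\ref{lem:batch}. One batch takes $O(n^3+t^\omega)=O(n^3)$ time, and there are at most $\lceil2N/t\rceil=O(n^{2-3/\omega})$ batches. This gives $J$, and Lemma~\ref{lem:reduction} gives an optimal matching. Finally, $\omega=2.372$ is admissible \cite{VXXZ24}, and $5-3/2.372<3.74$.
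\end{proof}

A recent preprint \cite{OAI26} announces the bound $9/4$ for the matrix multiplication exponent. It would lower the first term to $O(n^{11/3+\epsilon})$ for every $\epsilon>0$; we do not rely on it.

\section{Conclusion}

For consistent value functions, a stable matching with minimum utility gap can be found with $O(n^2)$ evaluations and $O(n^2\log n)$ further time, whether or not the market is bipartite. These bounds are optimal for deterministic oracle algorithms and for algebraic computation trees, respectively. For arbitrary value functions, our exponent $5-3/\omega$ is far from the lower bound, and its true value remains open. We also do not know whether an exponent below four can be reached in that case without fast matrix multiplication.

\begin{thebibliography}{99}
\small

\bibitem{APT79} B.~Aspvall, M.~F. Plass, and R.~E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. {\em Information Processing Letters}, 8:121--123, 1979.

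\bibitem{BAM07} V.~Bansal, A.~Agrawal, and V.~S. Malhotra. Polynomial time algorithm for an optimal stable assignment with multiple partners. {\em Theoretical Computer Science}, 379:317--328, 2007.

\bibitem{BenOr83} M.~Ben-Or. Lower bounds for algebraic computation trees. In {\em Proc.\ STOC}, pages 80--86, 1983.

\bibitem{CM20} F.~Cooper and D.~Manlove. Algorithms for new types of fair stable matchings. arXiv:2001.10875, 2020.

\bibitem{CS26} G.~Cs\'aji and Z.~Sun. Maximally diverse stable matchings: Optimizing arbitrary institutional objectives. arXiv:2604.27823, 2026.

\bibitem{DM10} B.~C. Dean and S.~Munshi. Faster algorithms for stable allocation problems. {\em Algorithmica}, 58:59--81, 2010.

\bibitem{EMMM12} P.~Eirinakis, D.~Magos, I.~Mourtos, and P.~Miliotis. Finding all stable pairs and solutions to the many-to-many stable matching problem. {\em INFORMS Journal on Computing}, 24:245--259, 2012.

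\bibitem{EIS76} S.~Even, A.~Itai, and A.~Shamir. On the complexity of timetable and multicommodity flow problems. {\em SIAM Journal on Computing}, 5:691--703, 1976.

\bibitem{Feder92} T.~Feder. A new fixed point approach for stable networks and stable marriages. {\em Journal of Computer and System Sciences}, 45:233--284, 1992.

\bibitem{FM71} M.~J. Fischer and A.~R. Meyer. Boolean matrix multiplication and transitive closure. In {\em Proc.\ 12th Symposium on Switching and Automata Theory}, pages 129--131, 1971.

\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. {\em American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{Gus87} D.~Gusfield. Three fast algorithms for four problems in stable marriage. {\em SIAM Journal on Computing}, 16:111--128, 1987.

\bibitem{Gus88} D.~Gusfield. The structure of the stable roommate problem: Efficient representation and enumeration of all stable assignments. {\em SIAM Journal on Computing}, 17:742--769, 1988.

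\bibitem{IL86} R.~W. Irving and P.~Leather. The complexity of counting stable marriages. {\em SIAM Journal on Computing}, 15:655--667, 1986.

\bibitem{ILG87} R.~W. Irving, P.~Leather, and D.~Gusfield. An efficient algorithm for the ``optimal'' stable marriage. {\em Journal of the ACM}, 34:532--543, 1987.

\bibitem{IS07} R.~W. Irving and S.~Scott. The stable fixtures problem: A many-to-many extension of stable roommates. {\em Discrete Applied Mathematics}, 155:2118--2129, 2007.

\bibitem{Jag90} H.~V. Jagadish. A compression technique to materialize transitive closure. {\em ACM Transactions on Database Systems}, 15:558--598, 1990.

\bibitem{Kar26} A.~V. Karzanov. On a stable partnership problem with integer choice functions. arXiv:2603.24433, 2026.

\bibitem{Kato93} A.~Kato. Complexity of the sex-equal stable marriage problem. {\em Japan Journal of Industrial and Applied Mathematics}, 10:1--19, 1993.

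\bibitem{LW86} D.~T. Lee and Y.~F. Wu. Geometric complexity of some location problems. {\em Algorithmica}, 1:193--211, 1986.

\bibitem{MPTW84} S.~Martello, W.~R. Pulleyblank, P.~Toth, and D.~de~Werra. Balanced optimization problems. {\em Operations Research Letters}, 3:275--278, 1984.

\bibitem{OAI26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \url{github.com/openai/math}, 2026.

\bibitem{SM10} P.~Sankowski and M.~Mucha. Fast dynamic transitive closure with lookahead. {\em Algorithmica}, 56:180--197, 2010.

\bibitem{Sar04} R.~Sarnath. Dynamic digraph connectivity hastens minimum sum-of-diameters clustering. {\em SIAM Journal on Discrete Mathematics}, 18:272--286, 2004.

\bibitem{SY26} Y.~Sheng and Y.~Yokoi. Stable matchings with minimum utility gap. arXiv:2607.07160, 2026.

\bibitem{VXXZ24} V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New bounds for matrix multiplication: From alpha to omega. In {\em Proc.\ SODA}, pages 3792--3835, 2024.

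\end{thebibliography}

\appendix

\section{Omitted Proofs}
\label{app:omitted}

We prove the two lemmas on 2-CNF formulas stated in Section~\ref{sec:preliminaries}.

\begin{proof}[Proof of Lemma~\ref{lem:unit}]
Let $Y$ be the set of literals reachable from $D$. A satisfying assignment that makes $D$ true also makes $Y$ true, so the condition is necessary.

Conversely, suppose that $Y$ has no complementary pair. Take a satisfying assignment $\sigma$, and change it on the variables occurring in $Y$ so that all of $Y$ becomes true. Consider a clause $\lambda\vee\mu$, where $\sigma$ makes $\lambda$ true. If $\neg\lambda\notin Y$, then $\lambda$ is still true. If $\neg\lambda\in Y$, then the arc $\neg\lambda\to\mu$ gives $\mu\in Y$, so $\mu$ is true. The new assignment therefore satisfies $\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
The claim is clear if $\Psi$ is unsatisfiable, so assume otherwise. Every clause of $\Psi|_U$ is implied by $\Psi$, and hence an assignment that extends satisfies $\Psi|_U$.

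Suppose that an assignment to $U$ does not extend, and let $D$ be the set of literals over $U$ that it makes true. By Lemma~\ref{lem:unit}, there are $\lambda,\mu\in D$ and a literal $\nu$ with $\lambda\reach\nu$ and $\mu\reach\neg\nu$. The latter gives $\nu\reach\neg\mu$, so $\lambda\reach\neg\mu$. Thus $\Psi|_U$ contains the clause $\neg\lambda\vee\neg\mu$, which the assignment violates.
\end{proof}

\end{document}
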